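# A Short Proof of Local Synchronization of Sampled-Data Systems on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local synchronization theorem of McCarthy and Nielsen for $N$ fully actuated, synchronously sampled kinematic agents on a matrix Lie group. The communication graph is fixed and directed, has weights in $[0,1]$, and has a vertex reachable from all others. Using the smallest disc that encloses the entries of an eigenvector, we show that every Laplacian eigenvalue satisfies $|\lambda-N/2|\le N/2$. A first-order expansion then gives local uniform exponential stability at the sampling instants for every gain $K>N/2$. This threshold equals the original one for $N\le 9$ and is smaller for $N\ge 10$. On a group of positive dimension, no smaller threshold works for all such graphs.

## 1 Introduction

A sampled-data controller acts on a continuous-time plant through inputs that are held constant between samples. For kinematic systems on matrix Lie groups, such as models of oscillators and rigid bodies, the motion over one period is a matrix exponential. Stability can therefore be studied in discrete time, with no restriction on the period.

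McCarthy and Nielsen used this to synchronize networks, first on one-parameter subgroups [1] and then on arbitrary matrix Lie groups with weighted, directed graphs [2]. The main theorem of [2] gives local uniform exponential stability for a connected graph with weights in $[0,1]$, provided that the gain $K$ exceeds

$$
K_{\min}(N):=\begin{cases} N/2, & N\le 9,\\[2pt] \tfrac18\csc^2\!\left(\tfrac{\pi}{2N}\right)\sec\!\left(\tfrac{\pi}{N}\right), & 10\le N\le 18,\\[2pt] N-1, & N\ge 19.\end{cases} \tag{1}
$$

The difficulty lies in this threshold. Gershgorin's theorem gives only $K>N-1$, which already falls short at $N=3$. The proof in [2], the only one known to us, uses the eigenvalue region of Agaev and Chebotarev [3]. That region rests in turn on theorems of Dmitriev and Dynkin [4] and Pick [5]. The function $|\lambda|^2/(2\operatorname{Re}\lambda)$ is maximized along five boundary curves, and the candidates are compared numerically for $3\le N\le18$. The dynamics are analyzed on commutative groups and transferred to general groups by the Baker–Campbell–Hausdorff formula.

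We replace the region, the theorems behind it, and the optimization by one inequality,
$$|\lambda-N/2|\le N/2,$$
which follows from a single weighted sum of the eigenvalue equations. We then linearize directly in the space of matrices. The proof has no cases in $N$, no numerical step, and no separate treatment of commutative groups. It applies to every $K>N/2$.

We have not found this inequality in the literature. The set of possible Laplacian eigenvalues is intricate, and the polygon conjectured for it in [3] was recently shown to be too small for all $N\ge5$ [6]. After scaling by $1/N$, the outer bounds recorded in [7, Section 8] tend to a rectangle whose corners lie outside the scaled disc.

The ingredients of our argument have precedents. Viewing the entries of an eigenvector as points in the plane goes back to [4], and the complementary weights $1-w_{ij}$ are used in [3]. Our weighted sum is an instance of a field of values subordinate to a seminorm, which Deutsch and Zenger [8] adapted from Bauer to study stochastic matrices. Measuring errors from agent 1 and linearizing follows [2], and the final step is Lyapunov's indirect method.

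### 1.1 Notation and Terminology

Throughout, $N\ge2$, and indices range over $\{1,\dots,N\}$ unless stated otherwise. A vector is *constant* if it is a multiple of the all-ones vector $\mathbf 1$. The induced Euclidean norm of a matrix is $\|\cdot\|$. A matrix is *Schur* if its spectral radius is less than $1$.

A graph $\mathcal G$ is given by weights $w_{ij}\in[0,1]$ with $w_{ii}=0$. Symmetry is not assumed. The pair $(i,j)$ is an edge if $w_{ij}>0$, and $\mathcal N_i:=\{j:w_{ij}>0\}$. The Laplacian $L$ is defined by
$$(Lx)_i=\sum_j w_{ij}(x_i-x_j).$$

We call $\mathcal G$ *connected* if some vertex, called a *root*, can be reached from every vertex by a directed path. This includes connected undirected graphs and strongly connected directed graphs. It is equivalent to the property used in [2], that $0$ is a simple eigenvalue of $L$ [3, Theorem 4], although our proof does not need this equivalence.

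## 2 Sampled-Data Synchronization Problem

Let $\mathsf G$ be a matrix Lie group, that is, a closed subgroup of $\mathsf{GL}(n,\mathbb C)$, with Lie algebra $\mathfrak g$. Agent $i$ has state $X_i\in\mathsf G$ and dynamics
$$\dot X_i=X_i\Omega_i .$$
The agents are fully actuated, so the input $\Omega_i$ can be any element of $\mathfrak g$. All agents sample at the times $kT$, where $T>0$ is arbitrary, and hold their inputs in between. With $X_i[k]:=X_i(kT)$ and a superscript $+$ for the next sample, we have $X_i^+=X_i\exp(T\Omega_i)$.

### 2.1 The Synchronization Problem

Define the relative errors and their size by
$$E_{ij}:=X_i^{-1}X_j,\qquad e:=\max_{i,j}\|E_{ij}-I\|.$$
The controller of [2], with gain $K\ne0$, is

$$
\Omega_i:=\frac1T\log P_i,\qquad P_i:=\Bigg(\prod_{j\in\mathcal N_i}E_{ij}^{w_{ij}}\Bigg)^{1/K}. \tag{2}
$$

Powers are principal powers, an empty product is $I$, and $\log P_i$ is any logarithm of $P_i$ in $\mathfrak g$. The order of the factors may depend on the agent and on time. Whichever logarithm is chosen, $X_i^+=X_iP_i$, so

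$$
E_{ij}^+=P_i^{-1}E_{ij}P_j. \tag{3}
$$

The equilibrium $\{E_{ij}=I\text{ for all }i,j\}$ is *locally uniformly exponentially stable* if there are $\delta,C>0$ and $\mu\in(0,1)$ with the following property. For every initial time $k_0$ and every choice of orders, if $e[k_0]<\delta$, then (2) is well-defined for all $k\ge k_0$ and

$$
e[k]\le C\mu^{k-k_0}e[k_0]. \tag{4}
$$

The following theorem is proved in Section 6.

**Theorem 1.** *Let $\mathsf G$ be a matrix Lie group and let $\mathcal G$ be a fixed connected graph with weights in $[0,1]$. If $K>N/2$, and in particular if $K>K_{\min}(N)$, then the equilibrium $\{E_{ij}=I\text{ for all }i,j\}$ of (3) is locally uniformly exponentially stable.*

The words "in particular" are justified by $K_{\min}(N)\ge N/2$. This is clear in the first and third cases of (1). In the second case, $\sin t\le t$ and $N\ge10>\pi^2$ give $K_{\min}(N)\ge N^2/(2\pi^2)>N/2$. Thus Theorem 1 contains the main theorem of [2].

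## 3 Preliminaries

### 3.1 Functions of Matrices

For $\|Z\|<1$ and $a\in\mathbb R$, the principal logarithm and principal powers are
$$\operatorname{Log}(I+Z)=\sum_{m\ge1}\frac{(-1)^{m-1}}{m}Z^m,\qquad (I+Z)^a=\exp\big(a\operatorname{Log}(I+Z)\big).$$
The power series give, uniformly for $a$ in a bounded set,

$$
(I+Z)^a=I+aZ+O(\|Z\|^2)\qquad\text{as }Z\to0. \tag{5}
$$

We use one fact from Lie theory: there is a neighbourhood $U$ of $I$ in $\mathsf G$ such that $\operatorname{Log}(U)\subset\mathfrak g$ [9, Theorem 3.42]. In particular, real powers of elements of $U$ lie in $\mathsf G$.

### 3.2 Smallest Enclosing Discs

The centre of the smallest disc containing a finite set is a convex combination of the points of the set on its boundary. We need this classical fact in the following form.

**Lemma 2.** *If $x\in\mathbb C^N$ is not constant, then there are $c\in\mathbb C$, $r>0$, and $\alpha_1,\dots,\alpha_N\ge0$ with sum $1$, such that $z:=(x-c\mathbf 1)/r$ satisfies*

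$$
|z_i|\le1\ \text{ for all } i,\qquad |z_i|=1\ \text{ if }\alpha_i>0,\qquad \sum_i\alpha_iz_i=0. \tag{6}
$$

*Proof.* Choose $c$ to minimize $\max_i|x_i-c|$, and let $r>0$ be the minimum. It suffices to show that $0$ lies in the convex hull of $S:=\{z_i:|z_i|=1\}$. If it does not, then some $v\in\mathbb C$ satisfies $\operatorname{Re}(\bar vs)>0$ for all $s\in S$. For small $t>0$, we then have $|z_i-tv|<1$ for every $i$, contradicting the minimality of $r$. ∎

## 4 Synchronization of the Linearized Network

The next lemma is the main step.

**Lemma 3.** *Let $\lambda\in\mathbb C$, and suppose that $Lx-\lambda x$ is constant for some nonconstant $x\in\mathbb C^N$. Then*

$$
|\lambda-N/2|\le N/2,\qquad\text{or equivalently,}\qquad |\lambda|^2\le N\operatorname{Re}\lambda. \tag{7}
$$

*Proof.* Take $z$ and $\alpha$ from Lemma 2. Since $L\mathbf 1=0$, the vector $Lz-\lambda z$ is also constant. Thus, for some $\gamma\in\mathbb C$ and all $i$,
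$$\lambda z_i+\gamma=\sum_jw_{ij}(z_i-z_j).$$
Multiply by $\alpha_i\bar z_i$ and sum over $i$. By (6), the term in $\gamma$ vanishes and $\alpha_i|z_i|^2=\alpha_i$, so
$$\lambda=\sum_j(a_j-b_jz_j),\qquad a_j:=\sum_i\alpha_iw_{ij},\qquad b_j:=\sum_i\alpha_iw_{ij}\bar z_i .$$
Since $w_{ij}\ge0$, we have $|b_j|\le a_j$. By (6), we can also write $b_j=-\sum_i\alpha_i(1-w_{ij})\bar z_i$, so $w_{ij}\le1$ gives $|b_j|\le1-a_j$. Hence
$$|b_j|\le\min\{a_j,1-a_j\}=\tfrac12-\left|a_j-\tfrac12\right|,$$
and therefore
$$\left|\lambda-\frac N2\right|\le\sum_j\left(\left|a_j-\tfrac12\right|+|b_j|\right)\le\frac N2. \qquad ∎$$

A constant eigenvector of $L$ has eigenvalue $0$, so every eigenvalue of $L$ satisfies (7).

When errors are measured from agent 1, the relevant matrix is $R\in\mathbb R^{(N-1)\times(N-1)}$, defined by
$$R_{ij}:=L_{ij}-L_{1j},\qquad 2\le i,j\le N.$$

**Lemma 4.** *If $\mathcal G$ is connected and $K>N/2$, then $I-R/K$ is Schur.*

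*Proof.* Let $(x_2,\dots,x_N)$ be an eigenvector of $R$ with eigenvalue $\lambda$, and set $x_1:=0$. Then $x$ is not constant and $Lx-\lambda x=(Lx)_1\mathbf 1$. By Lemma 3,
$$\left|1-\frac\lambda K\right|^2=1-\frac{2\operatorname{Re}\lambda}{K}+\frac{|\lambda|^2}{K^2}\le1-\frac{|\lambda|^2}{K}\left(\frac2N-\frac1K\right),$$
which is less than $1$ unless $\lambda=0$.

We exclude $\lambda=0$ by the usual maximum principle. If $\lambda=0$, then the real or imaginary part of $x$ is a nonconstant real vector $y$ for which $Ly$ is constant. We have $(Ly)_i\ge0$ where $y$ is maximal and $(Ly)_i\le0$ where $y$ is minimal, so $Ly=0$. Consequently, if $y_i$ is maximal, then $y_j=y_i$ for all $j\in\mathcal N_i$. Following a path to a fixed root shows that $y$ attains its maximum there. In the same way, it attains its minimum there. Thus $y$ is constant, a contradiction. ∎

## 5 Sharpness with an Unweighted Complete Graph

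This section is not needed for the proof of Theorem 1. It shows, using the complete-graph error dynamics computed in [2], that the threshold $N/2$ cannot be lowered.

**Proposition 5.** *Suppose that $\dim\mathsf G\ge1$ and $w_{ij}=1$ for all $i\ne j$. If $0<K\le N/2$, then the equilibrium in Theorem 1 is not locally uniformly exponentially stable.*

*Proof.* Fix a nonzero $H\in\mathfrak g$, and let $X_i=\exp(\theta_iH)$ with $\theta_i\in\mathbb R$. While the differences $\theta_j-\theta_i$ are small, $P_i=\exp\big(K^{-1}\sum_j(\theta_j-\theta_i)H\big)$. The states therefore keep this form, and
$$(\theta_j-\theta_i)^+=(1-N/K)(\theta_j-\theta_i).$$
Start from $\theta=(\varepsilon,0,\dots,0)$. For each fixed $k$, as $\varepsilon\to0$, we have $e[k]/e[0]\to|1-N/K|^k\ge1$. This contradicts (4) once $C\mu^k<1$. ∎

**Remark 6.** Connectedness is also necessary when $\dim\mathsf G\ge1$. A graph with no root has two strongly connected components that no edge leaves. If the agents of one start at $I$ and those of the other at $\exp(\varepsilon H)\ne I$, then neither set of agents moves. ▲

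## 6 General Lie Groups

Set $Y_i:=E_{1i}-I$, so that $Y_1=0$. We regard $Y:=(Y_2,\dots,Y_N)$ as an element of the vector space $(\mathbb C^{n\times n})^{N-1}$, with norm $\|Y\|:=\max_i\|Y_i\|$.

*Proof of Theorem 1.* We first linearize. The errors are determined by $Y$:

$$
E_{ij}=(I+Y_i)^{-1}(I+Y_j)=I+Y_j-Y_i+O(\|Y\|^2). \tag{8}
$$

When matrices near $I$ are multiplied, their first-order terms add, whatever the order of the factors. Hence (2), (5) and (8) give

$$
P_i=I+\frac1K\sum_jw_{ij}(Y_j-Y_i)+O(\|Y\|^2)=I-\frac1K\sum_jL_{ij}Y_j+O(\|Y\|^2). \tag{9}
$$

For small $Y$, the errors $E_{ij}$, the products in (2), and the matrices $P_i$ all lie in $U$, so the controller is well-defined. Substituting (9) into $I+Y_i^+=P_1^{-1}(I+Y_i)P_i$ and using $Y_1=0$, we obtain

$$
Y^+=AY+O(\|Y\|^2),\qquad (AY)_i:=Y_i-\frac1K\sum_{j=2}^NR_{ij}Y_j. \tag{10}
$$

There are only finitely many orders of multiplication, so one neighbourhood of $0$ and one remainder constant serve for all of them, and hence for all times.

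The operator $A=(I-R/K)\otimes I_{n^2}$ is Schur by Lemma 4. Choose $\beta<\mu<1$ with $\beta$ greater than the spectral radius of $A$. The powers of $A/\beta$ are bounded, so
$$\|Y\|_*:=\sup_{m\ge0}\beta^{-m}\|A^mY\|$$
is a norm. It satisfies $\|AY\|_*\le\beta\|Y\|_*$ and $\|Y\|\le\|Y\|_*\le C_1\|Y\|$ for some $C_1$.

By (8) and (10), there are $\eta,C_2>0$ such that, whenever $\|Y\|_*\le\eta$, the controller is well-defined, $e\le C_2\|Y\|$, and the remainder in (10) has $*$-norm at most $(\mu-\beta)\|Y\|_*$. For such $Y$,
$$\|Y^+\|_*\le\mu\|Y\|_*,$$
so the condition $\|Y\|_*\le\eta$ persists. Since $\|Y\|\le e$, it holds at time $k_0$ if $e[k_0]<\delta:=\eta/C_1$. Then, for all $k\ge k_0$,
$$e[k]\le C_2\|Y[k]\|_*\le C_2\,\mu^{k-k_0}\|Y[k_0]\|_*\le C_1C_2\,\mu^{k-k_0}e[k_0],$$
which is (4). ∎

**Corollary 7.** *Under the hypotheses of Theorem 1, suppose that (2) uses the principal logarithm. If the initial errors are sufficiently close to $I$, then $E_{ij}(t)\to I$ exponentially in continuous time.*

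*Proof.* By (5), (8) and (9), uniformly for $0\le s\le T$,
$$E_{ij}(kT+s)=P_i[k]^{-s/T}\,E_{ij}[k]\,P_j[k]^{s/T}=I+O(e[k]).$$
The claim follows from (4). ∎

## 7 Future Research

The norm $\|\cdot\|_*$ depends on the graph, so our argument does not cover switching networks, and it gives no explicit radius of attraction. Both questions call for bounds on products of the matrices $I-R/K$, beyond bounds on their eigenvalues. One may also ask whether other enclosing shapes in Lemma 2 yield sharper outer bounds for the eigenvalue regions studied in [3], [6], [7].
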